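# A short proof of second-order convergence of an augmented Lagrangian method for cardinality-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medeiros, Ribeiro, Sachine and Secchin studied a second-order safeguarded augmented Lagrangian method for *mathematical programs with cardinality constraints* (MPCaC). Their main theorem says that a feasible accumulation point satisfies a tailored weak second-order necessary condition, provided that a relaxed constant rank constraint qualification holds there and that the infeasibility measure satisfies a generalized Kurdyka–Łojasiewicz inequality. We give a short, self-contained proof, which yields the conclusion for every multiplier vector. The optimality conditions of the subproblems are tested against an explicit vector field, chosen so that the multiplier estimates drop out before any limit is taken. Apart from calculus and linear algebra, only Farkas' lemma is used. Two examples, not needed for the proof, show that the estimates can be unbounded under these hypotheses and that the Kurdyka–Łojasiewicz hypothesis cannot be omitted.

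## 1 Introduction

Given twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and an integer $0<\alpha<n$, we study the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\alpha, \tag{1}$$

in which $\|x\|_0$ counts the nonzero entries of $x$. Smooth solvers are applied to its continuous reformulation [8, 10]

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& g(x)\le0,\quad h(x)=0,\\ & n-e^Ty\le\alpha,\quad y\le e,\quad x*y=0.\end{array} \tag{2}$$

Kanzow, Raharja and Schwartz [10, 11] gave conditions under which a safeguarded augmented Lagrangian (AL) method for (2) reaches M-stationary points of (1). Medeiros, Ribeiro, Sachine and Secchin [12, Theorem 6] treated the second-order AL method of [1]. They assume a relaxed constant rank constraint qualification (MPCaC-RCRCQ) and a generalized Kurdyka–Łojasiewicz (GKL) inequality at a feasible accumulation point, and conclude a weak second-order necessary condition (MPCaC-WSONC).

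The argument in [12] obtains M-stationarity from the sequential optimality theory of [11] and the relations among several constraint qualifications. It then reduces the multiplier estimates by a Carathéodory-type lemma, argues that they have a convergent subsequence, and passes to the limit in the Hessian. The boundedness step is delicate. The reduction bounds *modified* multipliers, while the Hessian contains the original ones, which may diverge (Example 1). Our comments on [12], and our numbering of its items, refer to the version of March 20, 2023.

For standard nonlinear programming (NLP), Andreani, Haeser, Ramos and Silva [5] handle unbounded multipliers through a sequential condition (AKKT2) and a second-order cone-continuity property, which follows from the relaxed constant rank condition of [13]. Later results for the AL method use error bounds and relaxed quasinormality [4], or weaker rank conditions and the constant rank theorem [3]. The latter work also obtains the second-order condition for every multiplier. These results assume standard constraint qualifications, which may fail for (2); see [12, Remark 4].

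In this paper we prove the theorem of [12] directly. We extend a linearized direction $d$ to a $C^1$ vector field $v$ by orthogonal projection. Testing the first-order condition of the subproblems against $v$ gives M-stationarity. For a critical direction, testing the second-order condition against $v$ and adding the first-order condition tested against $v'v$ cancels every multiplier estimate. So we need no bound on these estimates, no Carathéodory reduction, no intermediate constraint qualification, and neither the implicit function theorem nor the constant rank theorem.

Several ingredients are known. Lemma 1 is a differentiable version of the continuity of the critical subspace in [6, Lemma 3.1]. Its index set and its second-order identity come from the arc arguments used at local minimizers in [2, 9, 14]. The GKL estimate in Lemma 2 is due to Andreani, Martínez and Svaiter [7] and was used for MPCaC in [11, 12]. Our contribution is to apply the identity at the iterates themselves, which removes the analysis of the dual sequence.

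Section 2 contains the definitions and the vector field. Section 3 states the algorithm and proves the theorem. Section 4 gives the two examples, and Section 5 concludes.

**Notation.** We write $x*y$ for the componentwise product, $z_+$ for the componentwise positive part, $e$ for the vector of ones and $e_i$ for the canonical vectors. The norm $\|\cdot\|$ is Euclidean, and $v'$ is the Jacobian of $v$. We set $I_g(x)=\{j\mid g_j(x)=0\}$ and $I_0(x)=\{i\mid x_i=0\}$.

## 2 Second-order stationarity and a tangent vector field

Fix a feasible point $x^*$ of (1). We give the constraints active at $x^*$ a common name $c_j$, $j\in\mathcal A=\mathcal I\cup\mathcal E$:

- the $c_j$ with $j\in\mathcal I$ are the components of $g$ indexed by $I_g(x^*)$;
- the $c_j$ with $j\in\mathcal E$ are the components of $h$ and the coordinate functions $x\mapsto x_i$, $i\in I_0(x^*)$.

The *linearized cone* and the *weak critical cone* are

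$$\mathcal T_{\rm lin}(x^*)=\{d\mid \nabla c_j(x^*)^Td\le0,\ j\in\mathcal I,\quad \nabla c_j(x^*)^Td=0,\ j\in\mathcal E\},$$

$$\mathcal C^W(x^*)=\{d\mid \nabla c_j(x^*)^Td=0,\ j\in\mathcal A\}.$$

The next two definitions are those of [12] in this notation.

**Definition 1.** *The point $x^*$ is* M-stationary *if there is a* multiplier vector *$w\in\mathbb R^{\mathcal A}$, that is, a vector with $w_j\ge0$ for $j\in\mathcal I$ and*

$$\nabla f(x^*)+\sum_{j\in\mathcal A}w_j\nabla c_j(x^*)=0. \tag{3}$$

*It satisfies* MPCaC-WSONC *if some multiplier vector also fulfills*

$$d^T\Big(\nabla^2f(x^*)+\sum_{j\in\mathcal A}w_j\nabla^2c_j(x^*)\Big)d\ge0\quad\text{for all } d\in\mathcal C^W(x^*). \tag{4}$$

Farkas' lemma states that a multiplier vector exists if and only if $\nabla f(x^*)^Td\ge0$ for all $d\in\mathcal T_{\rm lin}(x^*)$.

**Definition 2.** MPCaC-RCRCQ *holds at $x^*$ if, for each $J$ with $\mathcal E\subset J\subset\mathcal A$, the rank of $\{\nabla c_j(x)\}_{j\in J}$ is constant for $x$ near $x^*$.*

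The constraint qualification is used only in the following lemma.

**Lemma 1.** *Assume MPCaC-RCRCQ at $x^*$ and let $d\in\mathcal T_{\rm lin}(x^*)$. There is a $C^1$ vector field $v$ near $x^*$ such that $v(x^*)=d$ and*

$$\nabla c_j(x)^Tv(x)\le0,\ \ j\in\mathcal I,\qquad \nabla c_j(x)^Tv(x)=0,\ \ j\in\mathcal E. \tag{5}$$

*If $d\in\mathcal C^W(x^*)$, then $v$ and the continuous field $u(x)=v'(x)v(x)$ satisfy, near $x^*$ and for all $j\in\mathcal A$,*

$$\nabla c_j(x)^Tv(x)=0,\qquad v(x)^T\nabla^2c_j(x)v(x)+\nabla c_j(x)^Tu(x)=0. \tag{6}$$

*Proof.* Let $J=\{j\in\mathcal A\mid\nabla c_j(x^*)^Td=0\}$, which contains $\mathcal E$. Among the gradients $\nabla c_j(x)$, $j\in J$, choose a subfamily that is a basis of their span at $x=x^*$, and let $A(x)$ be the matrix with these columns. Near $x^*$ the columns remain independent. Since the rank is constant, they still span all $\nabla c_j(x)$, $j\in J$. Put

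$$v(x)=d-A(x)\big(A(x)^TA(x)\big)^{-1}A(x)^Td .$$

Then $v$ is $C^1$, $v(x^*)=d$ and $A(x)^Tv(x)=0$. Hence $\nabla c_j(x)^Tv(x)=0$ for $j\in J$. For $j\in\mathcal A\setminus J$ this product is negative at $x^*$, and therefore nearby. This proves (5).

If $d\in\mathcal C^W(x^*)$, then $J=\mathcal A$, which gives the first identity in (6). Differentiating it in the direction $v(x)$ gives the second. $\square$

## 3 Convergence of the augmented Lagrangian method to MPCaC-WSONC points

With $z=(x,y)$, write the constraints of (2) as $P(z)\le0$ and $Q(z)=0$, where

$$P(z)=\big(g(x),\ n-e^Ty-\alpha,\ y-e\big),\qquad Q(z)=\big(h(x),\ x*y\big).$$

At iteration $k$ the method has a penalty parameter $\rho_k$ and safeguarded estimates $\eta^k=(\bar\mu^k,\bar\mu^{e,k},\bar\mu^{y,k})\ge0$ and $\nu^k=(\bar\lambda^k,\bar\gamma^k)$. It works with the function

$$L_k(z)=f(x)+\frac{\rho_k}{2}\Big(\big\|\big(P(z)+\eta^k/\rho_k\big)_+\big\|^2+\big\|Q(z)+\nu^k/\rho_k\big\|^2\Big).$$

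As in [1, 12], $\nabla^2L_k$ is computed term by term, and the term of an inequality $P_j\le0$ contributes

$$(\rho_kP_j+\eta_j^k)_+\nabla^2P_j+\delta\rho_k\nabla P_j\nabla P_j^T,\qquad 
\delta=\begin{cases}1,&\sqrt{\rho_k}\,(P_j+\eta^k_j/\rho_k)\ge-\varepsilon_k,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

**Algorithm 1** (second-order safeguarded AL method [1, 12]). Fix $\tau\in[0,1)$, $\theta>1$, $\rho_1>0$, tolerances $\varepsilon_k\downarrow0$, and bounded boxes for $\eta\ge0$ and $\nu$. For $k=1,2,\dots$:

*Step 1.* Choose $\eta^k$ and $\nu^k$ in their boxes.

*Step 2.* Find $z^k=(x^k,y^k)$ with

$$\|\nabla L_k(z^k)\|_\infty\le\varepsilon_k,\qquad \nabla^2L_k(z^k)\succeq-\varepsilon_kI. \tag{8}$$

*Step 3.* Let $V^k=\min\{-P(z^k),\eta^k/\rho_k\}$ and $r_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}$. Set $\rho_{k+1}=\rho_k$ if $k=1$ or $r_k\le\tau r_{k-1}$, and $\rho_{k+1}=\theta\rho_k$ otherwise.

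In practice Step 1 projects the *multiplier estimates* $(\rho_kP(z^k)+\eta^k)_+$ and $\rho_kQ(z^k)+\nu^k$ of the preceding iteration onto the boxes, but any choice is allowed.

The *infeasibility measure* is $\Phi(z)=\|P(z)_+\|^2+\|Q(z)\|^2$. It satisfies the *GKL inequality* at $z^*$ if there is a function $\varphi$ with $\varphi(z)\to0$ as $z\to z^*$ such that

$$|\Phi(z)-\Phi(z^*)|\le\varphi(z)\|\nabla\Phi(z)\|\quad\text{for all $z$ near $z^*$.}$$

**Remark 1.** Formula (17) of [12] prints $\|y-e\|^2$ where $\Phi$ has $\|(y-e)_+\|^2$. This is a misprint: the proof there needs $\Phi$ to vanish at feasible points, and Example 2 shows that the theorem is false with the printed function. Also, our matrix inequality in (8) is implied by condition (16) of [12], so all sequences considered there are covered.

If $z^*=(x^*,y^*)$ is feasible for (2), then $y_i^*=0$ for $i\notin I_0(x^*)$. Thus $n-\alpha\le e^Ty^*\le|I_0(x^*)|$, so $x^*$ is feasible for (1) and the notation of Section 2 applies. The next lemma says that only $f$ and the functions $c_j$ matter in the $x$-derivatives of $L_k$.

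**Lemma 2.** *Suppose that, along a subsequence, the iterates $z^k$ converge to a feasible point $z^*$ of (2) at which $\Phi$ satisfies the GKL inequality. For large $k$ in this subsequence, the gradient $G_k=\nabla_xL_k(z^k)$ and the block $H_k=\nabla^2_{xx}L_k(z^k)$ have the form*

$$\begin{aligned}G_k&=a_k+\sum_{j\in\mathcal A}w_j^k\nabla c_j(x^k),\\ H_k&=B_k+\sum_{j\in\mathcal A}\Big(w_j^k\nabla^2c_j(x^k)+\sigma_j^k\nabla c_j(x^k)\nabla c_j(x^k)^T\Big),\end{aligned} \tag{9}$$

*where $a_k\to\nabla f(x^*)$, $B_k\to\nabla^2f(x^*)$, and $w_j^k,\sigma_j^k$ are scalars with $w_j^k\ge0$ for $j\in\mathcal I$.*

*Proof.* Fix $y=y^k$. The penalty terms of $h$, of the active components of $g$, and of $x_iy_i$ with $i\in I_0(x^*)$ are each a function of a single $c_j(x)$. By the chain rule and (7), they give the sums in (9), with the stated signs. Let $a_k$ and $B_k$ collect the derivatives of $f$ and of the remaining penalty terms that depend on $x$. These terms are of two kinds, and we show that their contributions tend to zero.

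*Terms of $g_j$ with $g_j(x^*)<0$.* We have $\bar\mu_j^k/\rho_k\to0$. This is clear if $\rho_k\to\infty$. Otherwise the test in Step 3 holds for all large $k$, so $\min\{-g_j(x^k),\bar\mu_j^k/\rho_k\}\to0$, while $-g_j(x^k)$ has a positive limit. Therefore, for large $k$,

$$\sqrt{\rho_k}\,\big(g_j(x^k)+\bar\mu_j^k/\rho_k\big)\le\tfrac12\sqrt{\rho_1}\,g_j(x^*)<-\varepsilon_k ,$$

and the term contributes nothing to $G_k$ or, by (7), to $H_k$.

*Terms of $x_iy_i$ with $x_i^*\ne0$.* The first and second derivatives in $x_i$ are

$$\bar\gamma_i^ky_i^k+\rho_k(y_i^k)^2x_i^k\qquad\text{and}\qquad\rho_k(y_i^k)^2 .$$

Since $y_i^k\to0$, it suffices to show that $\rho_k(y_i^k)^2\to0$. The estimates $\eta^k,\nu^k$ are bounded and $t\mapsto t_+$ is Lipschitz, so $\nabla L_k(z^k)-\frac{\rho_k}2\nabla\Phi(z^k)$ is bounded. By (8), $\rho_k\nabla\Phi(z^k)$ is then bounded. As $\Phi(z^*)=0$, the GKL inequality gives

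$$\rho_k(x_i^ky_i^k)^2\le\rho_k\Phi(z^k)\le\varphi(z^k)\,\rho_k\|\nabla\Phi(z^k)\|\to0 .$$

Because $x_i^*\neq0$, the claim follows. $\square$

We can now prove [12, Theorem 6], with the conclusion for every multiplier vector.

**Theorem 1.** *Let $(x^*,y^*)$ be an accumulation point of Algorithm 1 that is feasible for (2). Assume that MPCaC-RCRCQ holds at $x^*$ and that $\Phi$ satisfies the GKL inequality at $(x^*,y^*)$. Then $x^*$ is M-stationary, and (4) holds for every multiplier vector. In particular, $x^*$ satisfies MPCaC-WSONC.*

*Proof.* We work along a subsequence converging to $(x^*,y^*)$. By (8), $G_k\to0$ and $H_k\succeq-\varepsilon_kI$.

*First order.* Let $d\in\mathcal T_{\rm lin}(x^*)$, take $v$ from Lemma 1, and put $d^k=v(x^k)\to d$. By (5), (9) and the signs of the $w_j^k$,

$$G_k^Td^k\le a_k^Td^k .$$

In the limit, $0\le\nabla f(x^*)^Td$. By Farkas' lemma, $x^*$ is M-stationary.

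*Second order.* Now let $d\in\mathcal C^W(x^*)$, take $v$ and $u$ from Lemma 1, and put $d^k=v(x^k)\to d$ and $u^k=u(x^k)\to u(x^*)$. Substitute (9) into $(d^k)^TH_kd^k+G_k^Tu^k$. By (6) at $x^k$, the coefficient of each $\sigma_j^k$ and of each $w_j^k$ is zero. Hence

$$(d^k)^TB_kd^k+a_k^Tu^k=(d^k)^TH_kd^k+G_k^Tu^k\ge-\varepsilon_k\|d^k\|^2+G_k^Tu^k .$$

In the limit,

$$d^T\nabla^2f(x^*)d+\nabla f(x^*)^Tu(x^*)\ge0. \tag{10}$$

For any multiplier vector $w$, equation (3) and the second identity in (6) at $x^*$ give

$$\nabla f(x^*)^Tu(x^*)=-\sum_{j\in\mathcal A}w_j\nabla c_j(x^*)^Tu(x^*)=\sum_{j\in\mathcal A}w_j\,d^T\nabla^2c_j(x^*)d .$$

So (10) is the inequality in (4). $\square$

## 4 Scope of the hypotheses

The proof is complete, and this section is independent of it. In both examples we take $\eta^k=0$, $\nu^k=0$ and $\tau=0$. Then $L_k=f+\frac{\rho_k}2\Phi$, and $\rho_k\to\infty$ if $r_k>0$ for all $k$.

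The first example shows that the hypotheses of Theorem 1 do not bound the multiplier estimates.

**Example 1.** Consider

$$\text{minimize}\quad x_1^2+x_2\quad\text{subject to}\quad x_2^2=0,\quad\|x\|_0\le1,$$

with $x^k=(0,-(2\rho_k)^{-1/3})$ and $y^k=(1,0)$. Then $\nabla L_k(z^k)=0$. The matrix $\nabla^2L_k(z^k)$ is block diagonal, with $x$-block $\operatorname{diag}(2+\rho_k,\,6\rho_k(x_2^k)^2)$ and a positive semidefinite $y$-block. So (8) holds. Since $h(x^k)\neq0$, we have $\rho_k\to\infty$, and $z^k$ tends to the feasible point $z^*=(0,0,1,0)$.

MPCaC-RCRCQ holds because $e_1,e_2$ belong to every family in Definition 2. Near $z^*$,

$$(z-z^*)^T\nabla\Phi(z)=4x_2^4+2(1-y_1-y_2)_+^2+2(y_1-1)_+^2+2x_1^2y_1(2y_1-1)+4x_2^2y_2^2\ge\Phi(z),$$

so the GKL inequality holds with $\varphi(z)=\|z-z^*\|$. Nevertheless, the multiplier estimate $\rho_kh(x^k)=(\rho_k/4)^{1/3}$ tends to infinity. $\square$

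The second example shows that the GKL hypothesis cannot be deleted, and it justifies Remark 1.

**Example 2.** Let $n=3$, $\alpha=2$, and

$$f(x)=(x_1-2)^2,\qquad h_1(x)=x_3^5\sin(\pi/x_3),\qquad h_2(x)=x_2-2x_3^6,$$

with $h_1=0$ when $x_3=0$. These functions are $C^2$. Take $\theta=2^{24}$ and let $\rho_1$ be the 24th power of a large integer. Then each $\rho_k$ equals $N^{24}$ for a large integer $N=N_k$. Let $z^k=(x,y)$ minimize $L_k$ on the set

$$1\le x_1\le2,\qquad (N+\tfrac12)^{-1}\le x_3\le(N-\tfrac12)^{-1},$$

on which $L_k$ is coercive. We show that $z^k$ is an interior point.

Comparison with the point $((x_1,0,1/N),e_2)$ gives $\Phi(z^k)\le4N^{-12}$. At either bound on $x_3$ we have $h_1^2\ge(N+\frac12)^{-10}$, so these bounds are inactive.

Stationarity in $x_2$ gives $x_2(1+y_2^2)=2x_3^6$, so $0<x_2\le 2x_3^6$. The function $L_k$ is then strictly convex in $y$, with minimizer

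$$y_i=s/x_i^2\in(0,1),\qquad s=1-e^Ty=\big(1+x_1^{-2}+x_2^{-2}+x_3^{-2}\big)^{-1}.$$

As $N\to\infty$ we have $x_2/x_3\to0$, and hence $y\to e_2$, $N^6x_2\to1$ and $\rho_ks^2\to1$. Thus

$$\partial L_k/\partial x_1=2(x_1-2)+\rho_ks^2x_1^{-3}$$

would be negative if $x_1=1$ and positive if $x_1=2$. So the bounds on $x_1$ are inactive too.

Therefore $z^k$ is an unconstrained local minimizer, near which $L_k$ is $C^2$. Rule (7) can only add positive semidefinite terms to the true Hessian, so (8) holds. Also $r_k\ge s>0$, so $\rho_k\to\infty$.

Every accumulation point is a feasible point $((t,0,0),e_2)$ with $t\in[1,2]$ and $2(t-2)+t^{-3}=0$. All gradients $\nabla c_j(x)$ lie in the span of $e_2$ and $e_3$, so MPCaC-RCRCQ holds. But $\partial f/\partial x_1=-t^{-3}\ne0$, so $(t,0,0)$ is not even M-stationary.

Finally, if $\|(y-e)_+\|^2$ is replaced by $\|y-e\|^2$ in $\Phi$, the resulting function has a nonzero gradient at this point. It then satisfies the GKL inequality trivially, although the conclusion of the theorem fails. $\square$

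## 5 Conclusions

Under MPCaC-RCRCQ and the GKL inequality, feasible accumulation points of Algorithm 1 are M-stationary and satisfy the weak second-order condition for every multiplier vector. Each hypothesis is used once. The GKL inequality makes the products $x_iy_i$ on the support of $x^*$ negligible, and the rank condition supplies a vector field that eliminates the other constraints.

The proof of Theorem 1 depends on the algorithm only through (8) and (9). It therefore applies to any other method whose iterates satisfy relations of this form.
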